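\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\plu}{plu}
\DeclareMathOperator{\topC}{top}
\newcommand{\cg}{\succ}
\newcommand{\cgeq}{\succeq}
\newcommand{\dif}{\,\mathrm{d}}

\title{One Ballot Beyond the Tournament:\\ Metric Distortion at Most $1+\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the metric distortion problem, voters rank candidates by distance in an unknown metric space, and a voting rule tries to elect a candidate whose average distance to the voters is close to optimal. Maximal Lotteries achieves distortion $3$ from the weighted tournament of pairwise comparisons, and Random Dictatorship achieves $3$ from one random ballot. Charikar, Ramakrishnan, Wang, and Wu obtained $2.753$ by combining the two kinds of information. Later improvements require more information about the rankings.

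We show that the weighted tournament and the \emph{first choice of one random voter} suffice for distortion $1+\sqrt2\approx 2.414$. We also show that no rule that sees only the weighted tournament and one random voter's entire ranking can beat $7/3\approx 2.333$. The exact constant between these bounds remains open.

The upper bound comes from a stronger problem, which we solve exactly. Suppose that a rule sees the weighted tournament and the ballot of an \emph{arbitrary} voter $v$, and must have expected cost at most $A$ times the optimum plus $B$ times the distance from $v$ to the optimal candidate. For $1\le A\le 3$, this is possible if and only if $B\ge A+1-\sqrt{2(A^2-1)}$. Random Dictatorship and Maximal Lotteries are the endpoints of this curve, and we attain every other point by a simple modification of the Condorcet game.
\end{abstract}

\section{Introduction}

A group that makes a decision rarely knows everything about the preferences of its members. People find it hard to say how much they like an option, and with many options even a complete ranking is a lot to ask. It is therefore useful to know how good a decision can be made from a few simple questions.

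The \emph{metric distortion} framework of Anshelevich, Bhardwaj, Elkind, Postl, and Skowron~\cite{ABEPS18} makes this precise. Voters and candidates are points in a metric space, voters prefer closer candidates, and the social cost of a candidate is its average distance to the voters. A rule sees only ordinal information. Its distortion is the worst-case ratio of its expected social cost to that of the best candidate. For deterministic rules the optimal distortion is $3$~\cite{ABEPS18,GHS20,KK22}.

\paragraph{Two routes to distortion 3.}
Randomized rules can reach $3$ with very little information. Random Dictatorship asks one random voter for her favorite candidate~\cite{FFG16,AP17}. Maximal Lotteries~\cite{Kre65,Fis84} uses only the \emph{weighted tournament}, which records the fraction of voters on each side of each pairwise comparison. Its distortion was shown to be $3$ by Charikar, Ramakrishnan, Wang, and Wu~\cite{CRWW24}. Neither route leads any further: there are lower bounds of $3$ for rules confined to first choices~\cite{GAX17} and for weighted tournament rules~\cite{GKM17}.

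\paragraph{Combining the two.}
The first rule to beat $3$, with distortion at most $2.753$, was also given in~\cite{CRWW24}. Its authors point out that their rules are ``almost'' weighted tournament rules, since the only other input is the ranking of one random voter. We call such rules \emph{almost-tournament rules}.

The bound for unrestricted rules has since fallen to $2.5$~\cite{Fra26,Ye26}, $2.1361$~\cite{Sha26}, and $2.1248$~\cite{CFHRWY26}, against a lower bound of $2.1126$~\cite{CR22}. These rules, however, need statistics of the electorate that pairwise comparisons do not determine. As far as we know, $2.753$ is still the best bound for almost-tournament rules, and no lower bound separates them from unrestricted rules.

\begin{question}
How much is one ballot worth to a rule that already knows the weighted tournament? What is the best way to use it?
\end{question}

We determine the optimal distortion of this class to within $0.081$. Write $\SC$ for social cost and $i^*$ for an optimal candidate.

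\begin{theorem}\label{thm:main}
There is an almost-tournament rule that reads only the first choice of the sampled voter and has distortion at most $1+\sqrt2$. Moreover, for every voter $v$, the lottery $D_v$ that it outputs when $v$ is sampled satisfies
\[
\SC(D_v)\le \sqrt2\cdot\SC(i^*)+d(i^*,v).
\]
\end{theorem}

\begin{theorem}\label{thm:lb}
Every almost-tournament rule has distortion at least $7/3$.
\end{theorem}

The inequality in Theorem~\ref{thm:main} holds no matter how the voter was selected. For guarantees of this kind we have a complete answer. Say that a rule has an \emph{$(A,B)$-guarantee} if
\[
\SC(D_v)\le A\cdot \SC(i^*)+B\cdot d(i^*,v)
\]
for every election, every consistent metric, and every voter $v$. Averaging over $v$ shows that such a rule has distortion at most $A+B$. Random Dictatorship has a $(1,2)$-guarantee, and Maximal Lotteries has a $(3,0)$-guarantee.

\begin{theorem}\label{thm:frontier}
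Let $1\le A\le 3$. An almost-tournament rule with an $(A,B)$-guarantee exists if and only if
\[
B\ge A+1-\sqrt{2(A^2-1)}.
\]
Whenever one exists, there is one that reads only the voter's first choice.
\end{theorem}

The two classical rules are thus the endpoints of a single optimal curve. Averaging their guarantees gives the line $A+B=3$, and the curve lies strictly below this line between the endpoints. The sum $A+B$ is smallest at $(A,B)=(\sqrt2,1)$, which gives Theorem~\ref{thm:main}.

\subsection{Our Techniques and Voting Rules}

\paragraph{Anchoring the Condorcet game.}
We use the ballot to change the game that defines Maximal Lotteries. Call the voter's favorite candidate the \emph{anchor}. A player who chooses the anchor receives a fixed payoff above $\frac12$, and all other payoffs stay the same. In equilibrium, the anchor has positive probability, and the other candidates appear only to the extent needed to hold every challenger to that payoff.

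\paragraph{Trimming the equilibrium.}
We split the equilibrium into two parts. One part, rescaled, is the lottery that we output. The other part appears only in the analysis, where it certifies that the optimal cost is large. The certificate cuts each voter's ranking at a candidate. If a candidate far from $i^*$ lies above the cut and a candidate close to $i^*$ lies below it, then the voter must be far from $i^*$. The cost of electing a candidate and the value of cutting at it are governed by the same quantity. As a result, the two parts add back up to the equilibrium in the analysis, and we are free to remove the most weight from the candidates that do worst against the anchor.

\paragraph{Hiding the optimum from one ballot.}
For Theorem~\ref{thm:lb}, we construct many elections with the same weighted tournament, whose candidates are arranged on a tree. After seeing a ballot, the rule faces two possibilities. With probability about $\frac13$, the voter's favorite is optimal. Otherwise, the optimum is one of many candidates that each beat her favorite by two to one. No choice does well in both cases.

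\subsection{Further Related Work}

Our analysis builds on the biased metrics of Charikar and Ramakrishnan~\cite{CR22} and their integral form in~\cite{CRWW24}. The idea of conditioning an equilibrium on the candidates near the optimum also comes from~\cite{CRWW24}. Shah~\cite{Sha26} bounds the optimal cost by cutting rankings at quantiles of a lottery. Lemma~\ref{lem:basic}(ii) is the same observation for a cut at a named candidate. The elections in Section~\ref{sec:frontier-lb} extend the type of example used in~\cite{GKM17}, in which a candidate ranked first by half of the voters ties with everyone.

Another way to go beyond pairwise comparisons is to aggregate preferences over $k$-tuples of candidates~\cite{CRTW25}. Cai, Frank, Hastings, Ramakrishnan, Wang, and Ye~\cite{CFHRWY26} show that the optimal distortion for triples is $7/3$. Despite the matching constant, their lower bound does not imply Theorem~\ref{thm:lb}, because statistics on triples do not determine the distribution of a ballot, or even of a first choice. Other work limits the number of sampled voters~\cite{GAX17,FGMP19}, the number of comparisons per voter~\cite{EHM24}, or the support of the lottery~\cite{CGRW26,SS26}.

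\section{Preliminaries and Notation}\label{sec:prelims}

\paragraph{Elections.}
An election has a finite set $V$ of voters, a finite set $C$ of candidates, and a strict ranking $\cg_v$ of $C$ for each voter $v$. We write $\topC(v)$ for the first choice of $v$, and $\plu(j)$ for the fraction of voters whose first choice is $j$.

Let $s_{i\cg j}$ be the fraction of voters who prefer $i$ to $j$, with $s_{j\cg j}=\frac12$. These numbers form the \emph{weighted tournament}. For a set $I$ not containing $j$, let $s_{I\cg j}$ be the fraction of voters who prefer every member of $I$ to $j$. Define $s_{j\cg I}$ in the same way, so that $s_{j\cg\varnothing}=1$.

A \emph{lottery} is a distribution over $C$. For a lottery $\mu$, let $\mu(I)=\sum_{i\in I}\mu_i$ and $s_{j\cg\mu}=\sum_k\mu_k s_{j\cg k}$. Since $s_{j\cg k}+s_{k\cg j}=1$, we always have $\sum_j\mu_j s_{j\cg\mu}=\frac12$.

\paragraph{Metric spaces.}
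A pseudometric $d$ on $V\cup C$ is \emph{consistent} with the election if $d(i,v)\le d(j,v)$ whenever $i\cg_v j$. The social cost of a candidate is $\SC(j)=\frac1{|V|}\sum_v d(j,v)$, and the social cost of a lottery is its expectation.

Our lower bounds use the biased metrics of~\cite{CR22} whose defining vector has entries in $\{0,1\}$. Given a nonempty set $I\subseteq C$, call a voter \emph{sorted} if she ranks all of $I$ above all of $C\setminus I$. For $i\in I$ and $j\notin I$, set
\[
d(i,v)=\tfrac12\cdot\mathbf 1[v\text{ is not sorted}],\qquad
d(j,v)=d(i,v)+\mathbf 1[v\text{ prefers all of }I\text{ to }j].
\]
These distances extend to a consistent pseudometric~\cite{CR22,CRWW24}, which we call the \emph{$0/1$ biased metric} of $I$. Every member of $I$ is optimal. When $I=\{o\}$, we have for all $j\ne o$ that
\begin{equation}\label{eq:star}
\SC(j)-\SC(o)=s_{o\cg j},\qquad 2\SC(o)=1-\plu(o),\qquad 2d(o,v)=\mathbf 1[\topC(v)\ne o].
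\end{equation}

\paragraph{Voting rules and distortion.}
An \emph{almost-tournament rule} is a function that maps a weighted tournament and one ranking to a lottery. In a given election, $D_v$ denotes its value on the ranking $\cg_v$. The rule samples a uniformly random voter $v$ and then draws the winner from $D_v$. Its \emph{distortion} is the least $\lambda$ such that $\frac1{|V|}\sum_v\SC(D_v)\le\lambda\SC(i^*)$ for all elections and all consistent metrics.

\section{Cutting Rankings at a Candidate}\label{sec:cuts}

Fix an election and a consistent metric. Following~\cite{CRWW24}, we write
\[
x_j=d(j,i^*),\qquad I_t=\{j: x_j\le t\},\qquad R=2\SC(i^*),\qquad L(D)=\SC(D)-\SC(i^*).
\]
For $t\ge0$, the set $I_t$ contains $i^*$. Let $J_t=C\setminus I_t$, and define
\[
c_j(t)=\begin{cases} s_{I_t\cg j}&\text{if } j\in J_t,\\ s_{j\cg J_t}&\text{if } j\in I_t.\end{cases}
\]
This is the fraction of voters who place $j$ on the correct side of the entire opposite set. It controls both the cost of electing $j$ and the value of cutting at $j$.

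\begin{lemma}\label{lem:basic}
For every candidate $j$ and every voter $v$:
\begin{enumerate}[label=(\roman*)]
\item $\SC(j)-\SC(i^*)\le\int_0^\infty \mathbf 1[j\in J_t]\,c_j(t)\dif t$;
\item $R\ge\int_0^\infty(1-c_j(t))\dif t$;
\item $x_{\topC(v)}\le 2d(i^*,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a voter $u$ has $i\cgeq_u j\cgeq_u k$, then consistency and the triangle inequality give
\begin{equation}\label{eq:chain}
x_i-d(i^*,u)\le d(i,u)\le d(j,u)\le d(k,u)\le x_k+d(i^*,u).
\end{equation}
Taking $u=v$, $i=j=\topC(v)$, and $k=i^*$ proves (iii).

Let $l_u=\min\{x_k: j\cgeq_u k\}$ and $h_u=\max\{x_i: i\cgeq_u j\}$, so that $l_u\le x_j\le h_u$. By~\eqref{eq:chain},
\[
d(j,u)-d(i^*,u)\le l_u=\int_0^\infty\mathbf 1[t<l_u]\dif t,
\qquad
2d(i^*,u)\ge h_u-l_u=\int_0^\infty\mathbf 1[l_u\le t<h_u]\dif t.
\]
If $j\in J_t$, then $t<h_u$ for every $u$, and $t<l_u$ exactly when $u$ prefers all of $I_t$ to $j$. If $j\in I_t$, then $l_u\le t$ for every $u$, and $h_u\le t$ exactly when $u$ prefers $j$ to all of $J_t$. Averaging the two inequalities over $u$ therefore gives (i) and (ii).
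\end{proof}

We now split a lottery $\mu$ into a part $\mu-w$ that we elect and a part $w$ at which we cut.

\begin{proposition}\label{prop:split}
Let $\mu$ be a lottery, and let $0\le w_j\le\mu_j$ with $\sum_jw_j=\kappa<1$. Then the lottery $D=(\mu-w)/(1-\kappa)$ satisfies
\[
(1-\kappa)L(D)\le\kappa R+\int_0^\infty(\Phi(t)-\kappa)\dif t,
\qquad\text{where}\quad
\Phi(t)=\sum_{j\in J_t}\mu_jc_j(t)+\sum_{j\in I_t}w_jc_j(t).
\]
\end{proposition}

\begin{proof}
Multiply Lemma~\ref{lem:basic}(i) by $\mu_j-w_j$ and Lemma~\ref{lem:basic}(ii) by $w_j$, and sum over $j$. We get
\[
(1-\kappa)L(D)-\kappa R\le\int_0^\infty\Big(\sum_{j\in J_t}(\mu_j-w_j)c_j(t)-\sum_{j\in C}w_j(1-c_j(t))\Big)\dif t.
\]
The terms $w_jc_j(t)$ with $j\in J_t$ cancel, so the integrand is $\Phi(t)-\kappa$.
\end{proof}

The first sum in $\Phi$ does not depend on $w$. We will control it by choosing $\mu$ to be an equilibrium.

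\section{Anchored Lotteries}\label{sec:anchored}

Fix a candidate $a$ and a parameter $\theta\in(0,1]$. Throughout this section and the next, let
\[
\delta=\frac{\theta^2}{2}\qquad\text{and}\qquad\kappa=\frac{(1-\theta)^2}{2},
\qquad\text{so that}\qquad \frac12+\delta-\kappa=\theta.
\]

\begin{framed}
\begin{center}\textbf{The Anchored Condorcet Game}\end{center}
\begin{itemize}
\item Two players each name a candidate.
\item A player who names $j\ne a$ receives $s_{j\cg k}$, where $k$ is the opponent's candidate.
\item A player who names the anchor $a$ receives $\frac12+\delta$.
\end{itemize}
\end{framed}

\begin{definition}
A \emph{$\theta$-anchored lottery} for $a$ is the mixed strategy in a symmetric Nash equilibrium of this game.
\end{definition}

The game is finite and symmetric, so such a lottery $\mu$ exists~\cite{Nas51}. It gives the anchor positive probability. Otherwise its payoff against itself would be $\frac12$, and switching to $a$ would be profitable. The equilibrium payoff is therefore $\frac12+\delta$, which means that
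\begin{equation}\label{eq:eq}
s_{j\cg\mu}\le\tfrac12+\delta\quad\text{for all }j\ne a,\quad\text{with equality if }\mu_j>0.
\end{equation}

\begin{lemma}\label{lem:anchored}
Let $\mu$ be a $\theta$-anchored lottery for $a$, and let $S$ be a nonempty set of candidates with $a\notin S$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{i\in S}\sum_{j\notin S}\mu_i\mu_j\big(s_{i\cg j}-\frac12\big)=\delta\mu(S)$;
\item $\sum_{j\notin S}\mu_j\min_{i\in S}s_{i\cg j}\le\frac12(1-\mu(S))+\delta$;
\item $\sum_{j\ne a}\mu_js_{a\cg j}\le\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:eq}, $\sum_{i\in S}\mu_i(s_{i\cg\mu}-\frac12)=\delta\mu(S)$. When we expand the left side, the terms with both candidates in $S$ cancel. This proves (i).

For (ii), suppose first that $\mu(S)>0$. Bound each minimum by the average $\sum_{i\in S}\mu_is_{i\cg j}/\mu(S)$, and apply (i). If instead $\mu(S)=0$, take any $i\in S$. The sum is then at most $s_{i\cg\mu}\le\frac12+\delta$.

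For (iii), apply (i) to $S=C\setminus\{a\}$ and divide by $\mu_a$. (If this set is empty, there is nothing to prove.) This gives
\[
\sum_{j\ne a}\mu_js_{a\cg j}=(1-\mu_a)\Big(\frac12-\frac{\delta}{\mu_a}\Big)
=\frac12+\delta-\Big(\frac{\mu_a}{2}+\frac{\delta}{\mu_a}\Big)
\le\frac12+\delta-\sqrt{2\delta}=\kappa,
\]
where the inequality is AM--GM.
\end{proof}

\paragraph{Computation.}
For rational $\theta$, an anchored lottery can be found in polynomial time. Let $G$ be the skew-symmetric matrix with entries $s_{j\cg k}-\frac12$, and write $z=\mu/\mu_a$ and $|z|=\sum_jz_j$. The inequalities in~\eqref{eq:eq} become the linear constraints $(Gz)_j\le\delta|z|$ for $j\ne a$, together with $z\ge0$ and $z_a=1$. The equalities say that the nonnegative quantity
\[
\sum_{j\ne a}z_j\big(\delta|z|-(Gz)_j\big)=\delta|z|(|z|-1)+(Gz)_a
\]
is zero. Minimizing it is a convex quadratic program.

\section{Trimmed Anchored Lotteries}\label{sec:rule}

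Our rule anchors the game at the voter's favorite candidate. It then removes from each other candidate at least the share of its weight that it would lose in a comparison with the anchor.

\begin{framed}
\begin{center}\textbf{$\theta$-Trimmed Anchored Lottery (TAL)}\end{center}
\begin{itemize}
\item Sample a voter $v$, and let $a=\topC(v)$.
\item Compute a $\theta$-anchored lottery $\mu$ for $a$.
\item Choose weights $w$ with total $\kappa$ such that $0\le w_a\le\mu_a$ and
\[
\mu_js_{a\cg j}\le w_j\le\mu_j\max\{s_{a\cg j},\tfrac12\}\qquad\text{for all }j\ne a.
\]
\item Draw the winner from $D_v=(\mu-w)/(1-\kappa)$.
\end{itemize}
\end{framed}

Suitable weights always exist. The lower bounds on them sum to at most $\kappa$ by Lemma~\ref{lem:anchored}(iii), and the upper bounds sum to at least $\frac12\ge\kappa$.

\begin{theorem}\label{thm:tal}
For every $\theta\in(0,1]$, every consistent metric, and every voter $v$, the output of $\theta$-TAL satisfies
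\[
(1-\kappa)L(D_v)\le\kappa R+\theta\, x_{\topC(v)}.
\]
\end{theorem}

\begin{proof}
Let $a=\topC(v)$. By Proposition~\ref{prop:split}, it suffices to show that $\Phi(t)-\kappa$ is at most $0$ for $t\ge x_a$, and at most $\theta$ for $t<x_a$. We fix $t$ and drop it from the notation.

\begin{claim}\label{claim:near}
If $a\in I$, then $\Phi\le\kappa$.
\end{claim}

\begin{proof}
For $j\in J$, a voter who prefers all of $I$ to $j$ prefers $a$ to $j$. Hence $\mu_jc_j\le\mu_js_{a\cg j}\le w_j$. For $j\in I$, we have $w_jc_j\le w_j$. Summing over all candidates gives $\Phi\le\sum_jw_j=\kappa$.
\end{proof}

\begin{claim}\label{claim:far}
If $a\in J$, then $\Phi\le\frac12+\delta$.
\end{claim}

\begin{proof}
For $j\in J$, we have $c_j\le\min_{i\in I}s_{i\cg j}$. Since $I$ is nonempty and does not contain $a$, Lemma~\ref{lem:anchored}(ii) gives
\[
\sum_{j\in J}\mu_jc_j\le\tfrac12\mu(J)+\delta.
\]
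For $j\in I$, we have $c_j=s_{j\cg J}\le s_{j\cg a}$, and so
\[
w_jc_j\le\mu_j\max\{1-s_{j\cg a},\tfrac12\}\,s_{j\cg a}\le\tfrac12\mu_j.
\]
Adding these bounds gives $\Phi\le\frac12\mu(J)+\delta+\frac12\mu(I)=\frac12+\delta$.
\end{proof}

Since $\frac12+\delta-\kappa=\theta$, the two claims prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and of sufficiency in Theorem~\ref{thm:frontier}]
By Theorem~\ref{thm:tal} and Lemma~\ref{lem:basic}(iii), $\theta$-TAL has an $(A,B)$-guarantee with
\[
A=\frac{1+\kappa}{1-\kappa}\qquad\text{and}\qquad B=\frac{2\theta}{1-\kappa}.
\]
We have $A+1=2/(1-\kappa)$ and $\sqrt{2(A^2-1)}=2\sqrt{2\kappa}/(1-\kappa)=2(1-\theta)/(1-\kappa)$. It follows that $B=A+1-\sqrt{2(A^2-1)}$. As $\theta$ ranges over $(0,1]$, the value $A$ ranges over $[1,3)$. The remaining point $(3,0)$ is the theorem of~\cite{CRWW24} that Maximal Lotteries has distortion at most $3$.

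For Theorem~\ref{thm:main}, take $\theta=\sqrt2-1$. Then $\kappa=3-2\sqrt2$, which gives $A=\sqrt2$ and $B=1$. The average of $d(i^*,v)$ over the voters is $\SC(i^*)$, so the distortion is at most $1+\sqrt2$.
\end{proof}

The rule is especially simple at $\theta=\sqrt2-1$, where $\kappa=2\delta$. The sum computed in the proof of Lemma~\ref{lem:anchored}(iii) is nonnegative, so $\mu_a\ge2\delta=\kappa$. We may therefore take $w_j=\mu_js_{a\cg j}$ for all $j\ne a$, and remove the remaining weight from the anchor. The resulting rule elects each $j\ne a$ with probability
\[
\frac{1+\sqrt2}{2}\cdot\mu_j\cdot s_{j\cg a},
\]
and otherwise elects the voter's favorite.

\section{Lower Bounds}\label{sec:lbs}

In this section we describe electorates as distributions over rankings. All probabilities are rational, so any finite family of these electorates can be realized with a common number of voters.

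\subsection{The Trade-off Is Optimal}\label{sec:frontier-lb}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:frontier}]
Suppose that a rule has an $(A,B)$-guarantee. Put $\alpha=(A-1)/2\in[0,1]$ and $\beta=B/2$, so that the guarantee reads
\[
L(D_v)\le\alpha R+\beta\cdot 2d(i^*,v).
\]
Fix a rational $e\in(0,\frac12]$. The candidates are $a$ and a set $U$ of size $N$. We define one election $\mathcal E_o$ for each candidate $o$.
\begin{itemize}
\item In $\mathcal E_a$, an $e$ fraction of the voters rank $a$ first and the others rank it last. The order of $U$ is uniformly random.
\item In $\mathcal E_o$ for $o\in U$, half of the voters rank $o$ first within $U$ and half rank it last within $U$. The rest of $U$ is in uniformly random order. An $e$ fraction of all voters, taken from the second half, rank $a$ first. Everyone else ranks $a$ last.
\end{itemize}
In all of these elections, $s_{a\cg j}=e$ for $j\in U$, and all pairs in $U$ are tied.

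Realize the elections with the same number $n$ of voters. Add to each of them a voter $v$ with one fixed ranking that starts with $a$. The weighted tournaments still agree, so $D_v$ is the same lottery in every election. Let $z$ be the probability that it gives to $U$. Below, $o(1)$ terms vanish as $n,N\to\infty$.

Consider $\mathcal E_a$ with the $0/1$ biased metric of $\{a\}$. Here $d(a,v)=0$, so~\eqref{eq:star} and the guarantee give
\[
ze\le\alpha(1-e)+o(1).
\]
Next, choose $o\in U$ with probability at most $1/N$ under $D_v$, and consider $\mathcal E_o$ with the $0/1$ biased metric of $\{o\}$. Here $R=\frac12+o(1)$ and $2d(o,v)=1$, so
\[
(1-z)(1-e)+\frac z2\le\frac\alpha2+\beta+o(1).
\]
The left side equals $1-e-z(\frac12-e)$. Substituting the upper bound on $z$ and passing to the limit, we obtain
\[
\beta\ge1-e-\frac{\alpha(1-e)(\frac12-e)}{e}-\frac\alpha2=1+\alpha-(1+\alpha)e-\frac{\alpha}{2e}.
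\]
By continuity this holds for every real $e\in(0,\frac12]$. Take $e=\sqrt{\alpha/(2+2\alpha)}$, or let $e\to0$ if $\alpha=0$. Then $\beta\ge1+\alpha-\sqrt{2\alpha(1+\alpha)}$, which is the claimed bound on $B$.
\end{proof}

\subsection{Every Almost-Tournament Rule Has Distortion at Least 7/3}

The previous proof only had to mislead the rule on one ballot. To bound distortion, we must mislead it on nearly all ballots, including those that rank the optimal candidate first. Each such ballot has to be equally plausible in other elections, whose own optimal candidates must in turn be hidden. This leads to a tree.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take a complete $M$-ary tree whose nodes have depths $0,\dots,K$, and place $N$ candidates at each node. Two distinct nodes are \emph{unrelated} if neither is an ancestor of the other. Our target tournament is
\[
T(i,j)=\begin{cases}
2/3&\text{if the node of $i$ is a proper descendant of the node of $j$},\\
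1/3&\text{if the node of $i$ is a proper ancestor of the node of $j$},\\
1/2&\text{otherwise.}
\end{cases}
\]
We will first let $N\to\infty$, and then let $M,K\to\infty$.

\paragraph{Ordering the nodes.}
Fix a non-leaf node $P$. Let $H$ be the path consisting of $P$ and its ancestors, and let $F$ be the forest that remains when $H$ is deleted. A \emph{post-order} of a forest lists its trees one after another, and lists each tree by recursively listing the subtrees of its root and then the root. Draw an order of all nodes, from best to worst, as follows.
\begin{enumerate}[label=(\Roman*)]
\item With probability $\frac12$, list $F$ in a post-order in which the trees, and the children of each node, are ordered uniformly at random. Then list $H$ from $P$ up to the root.
\item With probability $\frac16$, use the reverse of an order drawn as in (I).
\item With probability $\frac16$, use a fixed post-order of the whole tree in which, at each proper ancestor of $P$, the child in $H$ is visited first.
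\item With probability $\frac16$, list $H$ from the root down to $P$. Then list $F$ in the reverse of its order in (III).
\end{enumerate}

\begin{claim}\label{claim:nodes}
Each node precedes each of its proper ancestors with probability $\frac23$, and each unrelated node with probability $\frac12$.
\end{claim}

\begin{proof}
A node precedes its proper ancestors in (I) and (III), and follows them in (II) and (IV). Two unrelated nodes of $F$ are equally likely to appear in either order in (I) and in (II), and they appear in opposite orders in (III) and (IV). Finally, suppose that $X\in H$ and $Y\in F$ are unrelated. Then $Y$ precedes $X$ in (I), and $X$ precedes $Y$ in (II) and (IV). In (III), $X$ also precedes $Y$, because the branch containing $X$ is visited first at their lowest common ancestor.
\end{proof}

\paragraph{The ballots.}
Define a distribution $\mathcal B_P$ over ballots by making the following choices independently. Draw an order of the nodes as above, and replace each node by its candidates in uniformly random order. Choose a uniformly random \emph{leader} from $P$ and move it to the top. Choose a uniformly random \emph{decoy} from each of the $M$ children of $P$. In case (I), leave the decoys where they are. In the other cases, move them to the bottom, in a fixed order of the children.

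\paragraph{The elections.}
Let $o$ be a candidate at a node $Q$ of depth between $1$ and $K-1$, and let $P$ be the parent of $Q$. The election $\mathcal E_o$ has two groups of voters:
\begin{itemize}
\item a $\frac13$ fraction follow $\mathcal B_Q$ conditioned on $o$ being the leader;
\item a $\frac23$ fraction follow $\mathcal B_P$ conditioned on $o$ being a decoy.
\end{itemize}
In either group, any given candidate other than $o$ is moved with probability at most $1/N$. By Claim~\ref{claim:nodes}, the weight of each pair not involving $o$ is within $2/N$ of its value in $T$.

Now consider a pair $o,j$, and ignore the event that $j$ is moved. The first group always prefers $o$. The second group prefers $o$ only in case (I), where it does so with probability $1$ if $j$ is at a proper ancestor of $Q$, probability $0$ if $j$ is at a proper descendant of $Q$, and probability $\frac12$ otherwise. Calling this probability $p$, we get a total of $\frac13+\frac23\cdot\frac12\cdot p=T(o,j)$. So these weights are also within $2/N$ of $T$.

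\paragraph{Making the tournaments identical.}
We remove the errors with McGarvey's construction~\cite{McG53}. Group the candidates into classes by node, with $o$ in a class of its own. The number of classes does not depend on $N$. Since $\mathcal E_o$ is invariant under permutations within classes, the error is zero within each class and constant between any two classes.

For classes $X$ and $Y$, fix an order $Z$ of the other classes. Take equal masses of the rankings $X\cg Y\cg Z$ and $\mathrm{reverse}(Z)\cg X\cg Y$, with uniformly random orders inside the classes. These voters increase the net margin of $X$ over $Y$ by their total mass, and change no other net margin. By adding a mass $O(1/N)$ of such voters, we can make every net margin equal to $2T(i,j)-1$. Finally, add uniformly random rankings until the total added mass is a number $\eta=O(1/N)$ that does not depend on $o$. Every election $\mathcal E_o$ now has the same weighted tournament,
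\[
s_{i\cg j}=\frac12+\frac{T(i,j)-\frac12}{1+\eta}.
\]

\paragraph{What one ballot reveals.}
Choose a depth uniformly from $\{1,\dots,K-1\}$, a uniformly random candidate $o$ at that depth, and a random ballot from $\mathcal E_o$. We compare this with a second experiment. Choose a depth in the same way, a uniformly random node $P$ at that depth, and a ballot from $\mathcal B_P$. Then let $o$ be the leader with probability $\frac13$, and a uniformly random decoy with probability $\frac23$.

Apart from the added voters, the two experiments differ in only one respect. When $o$ is a decoy, the depth of its parent is uniform on $\{0,\dots,K-2\}$ in the first experiment and on $\{1,\dots,K-1\}$ in the second. The two joint distributions of $o$ and the ballot are thus within total variation distance $\eta+1/(K-1)$.

In the second experiment, condition on $P$, the ballot, the leader, and the decoys. For any candidate $j$, consider the conditional expectation of $T(o,j)\mathbf 1[j\ne o]$.
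\begin{itemize}
\item If $j$ is at $P$ or at an ancestor of $P$, every decoy has weight $\frac23$ against $j$. The expectation is at least $\frac23\cdot\frac23=\frac49$.
\item If $j$ is at a proper descendant of $P$, the leader has weight $\frac13$ against $j$, and $M-1$ of the decoys are at nodes unrelated to that of $j$. The expectation is at least $\frac13\cdot\frac13+\frac23\cdot\frac{M-1}{M}\cdot\frac12=\frac49-\frac1{3M}$.
\item If $j$ is at a node unrelated to $P$, the expectation is $\frac12$.
\end{itemize}

The weighted tournament is fixed, so the rule's lottery depends only on the ballot. Returning to the first experiment and averaging, we find a candidate $o$ such that the winner $j$ in $\mathcal E_o$ satisfies
\[
\mathbb E\big[T(o,j)\mathbf 1[j\ne o]\big]\ge\frac49-\frac1{3M}-\frac1{K-1}-\eta.
\]
Give $\mathcal E_o$ the $0/1$ biased metric of $\{o\}$. By~\eqref{eq:star}, the expected value of $\SC(j)-\SC(o)$ is within $\eta$ of the left side, and $2\SC(o)\le\frac23+\eta$. Taking the limits, the distortion is at least $1+2\cdot\frac{4/9}{2/3}=\frac73$.
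\end{proof}

\section{Discussion}

A single first choice lowers the distortion attainable from pairwise comparisons from $3$ to at most $1+\sqrt2$. A whole ballot cannot lower it below $7/3$, so almost-tournament rules are strictly weaker than unrestricted rules, which achieve $2.1248$~\cite{CFHRWY26}. Our results do not change the bounds for unrestricted rules. Several questions remain.

\begin{itemize}
\item Is the optimal distortion of almost-tournament rules $7/3$? Either answer needs an ingredient that our proofs lack. By Theorem~\ref{thm:frontier}, a better upper bound cannot come from an $(A,B)$-guarantee. By Proposition~\ref{prop:01} in the appendix, a better lower bound cannot come from $0/1$ biased metrics alone.
\item What is the weighted tournament worth together with $k$ random ballots? In particular, does the optimal distortion approach the unrestricted optimum as $k$ grows, uniformly in the number of candidates?
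\item Our rule uses further randomness after sampling the voter. Can a deterministic function of the weighted tournament and one random ballot beat $3$? This is a version of a question asked in~\cite{CRWW24}.
\end{itemize}

\appendix

\section{A Matching Upper Bound for 0/1 Biased Metrics}

The proof of Theorem~\ref{thm:lb} uses only $0/1$ biased metrics. On this class, $7/3$ is exactly optimal, and it is attained by an anchored lottery with no trimming.

\begin{proposition}\label{prop:01}
Let $\theta=\sqrt{5/27}$. The rule that outputs a $\theta$-anchored lottery for the first choice of a random voter has expected cost at most $\frac73\SC(i^*)$ on every $0/1$ biased metric.
\end{proposition}

\begin{proof}
Here $\delta=\frac5{54}$ and $\frac12+\delta=\frac{16}{27}$. Consider the $0/1$ biased metric of a set $I$, and let $J=C\setminus I$. Then $R$ is the fraction of voters who are not sorted, and $L(\mu)=\sum_{j\in J}\mu_js_{I\cg j}$.

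If the anchor is in $J$, then $L(\mu)\le\frac{16}{27}$ by Lemma~\ref{lem:anchored}(ii). Suppose that the anchor is in $I$, so that $\mu(I)>0$. If $\mu(J)=0$, then $L(\mu)=0$. Otherwise, let $s$ be the average of $s_{j\cg i}$ over $j\in J$ and $i\in I$, weighted by $\mu_j\mu_i$. Only unsorted voters contribute to $s$, so $s\le R$. Lemma~\ref{lem:anchored}(i) with $S=J$ gives $s=\frac12+\delta/\mu(I)$, and hence
\[
L(\mu)\le\mu(J)(1-s)=\frac{(s-\frac{16}{27})(1-s)}{s-\frac12}.
\]
In particular $L(\mu)\le\frac12$, so the bound $L(\mu)\le\frac{16}{27}$ holds for every voter.

If the sampled voter is sorted, then the anchor is in $I$ and $R<1$. In this case, the identity
\[
s(2s-1)-(27s-16)(1-s)^2=(3s-2)^2(4-3s)\ge0
\]
shows that $L(\mu)\le\frac2{27}\cdot\frac{s}{1-s}\le\frac2{27}\cdot\frac{R}{1-R}$. The sorted voters form a $1-R$ fraction of the electorate. The average of $L(\mu)$ over all voters is therefore at most $\frac{16}{27}R+\frac2{27}R=\frac23R=\frac43\SC(i^*)$.
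\end{proof}

\section{Approximate Tournaments}

Theorem~\ref{thm:main} does not need the exact weighted tournament.

\begin{proposition}
Let $0<\varepsilon\le\frac18$. Suppose that we are given numbers $\hat s_{i\cg j}\in[0,1]$ with $\hat s_{i\cg j}+\hat s_{j\cg i}=1$ and $|\hat s_{i\cg j}-s_{i\cg j}|\le\varepsilon$ for all $i,j$. These numbers and the first choice of an independently sampled voter suffice for distortion $1+\sqrt2+O(\varepsilon)$.
\end{proposition}

\begin{proof}
Take $\theta=\sqrt2-1$ and compute the anchored lottery $\mu$ from $\hat s$. Lemma~\ref{lem:anchored} holds for $\hat s$, since its proof does not require the weights to come from an election. Run TAL with $\min\{1,\hat s_{a\cg j}+\varepsilon\}$ in place of $s_{a\cg j}$, and with total weight $\kappa+\varepsilon\le\frac12$ in place of $\kappa$. Suitable weights exist as before.

Since $w_j\ge\mu_js_{a\cg j}$ for $j\ne a$, the proof of Claim~\ref{claim:near} gives $\Phi\le\kappa+\varepsilon$ when $a\in I$. In the proof of Claim~\ref{claim:far}, the bound on the sum over $J$ grows by at most $\varepsilon$. For $j\in I$ we still have $w_jc_j\le\frac12\mu_j$, because $(1-s_{j\cg a}+2\varepsilon)s_{j\cg a}\le\frac14+2\varepsilon\le\frac12$. Thus $\Phi\le\kappa+\varepsilon+\theta$ when $a\in J$. Proposition~\ref{prop:split} now gives
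\[
(1-\kappa-\varepsilon)L(D_v)\le(\kappa+\varepsilon)R+\theta\,x_{\topC(v)}.
\]
Averaging over $v$, the distortion is at most $1+2(\kappa+\theta+\varepsilon)/(1-\kappa-\varepsilon)=1+\sqrt2+O(\varepsilon)$.
\end{proof}

With $m$ candidates, Hoeffding's inequality provides such estimates with probability $1-\gamma$ from $O(m^2\varepsilon^{-2}\log(m/\gamma))$ independently sampled voters, each of whom answers a single pairwise comparison. One more voter names her favorite candidate, and nobody has to submit a ranking.

\end{document}
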